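# A Sharp Threshold for the Geometric Generality of Gröbner Basis Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data for Gröbner basis computation are produced backward: elementary matrices turn $n$ generators of an ideal into a system of $m$ generators. Kambe, Maeda and Vaccon showed, under a heuristic and for $m\ge 2n$, that the outputs are Zariski dense among all such systems. We ask where density ends, and whether it is ever weaker than producing every system. Let $d\ge1$ be the dimension of the ideal and let $n\ge3$. We prove that the outputs are dense whenever $m\ge n+d$, over every infinite perfect field and with no heuristic. Over $\mathbb C$ this is optimal for every $n$ and $d$. At the threshold $m=n+d$, some systems can be limits of outputs without being outputs. Density comes from dense cyclic subgroups of algebraic tori, and the obstruction below the threshold comes from Nori's connectivity method.

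## 1. Introduction

A model that learns a mathematical task needs many solved instances. When solving is expensive, one starts from the answer and manufactures the question, as Lample and Charton [LC] did for integration. Kera et al. [KIKVY] brought this approach to Gröbner bases. They sample a basis $G=(g_1,\dots,g_n)$ and multiply it by a left invertible polynomial matrix, which gives another system $F=(f_1,\dots,f_m)$ generating the same ideal.

Kambe, Maeda and Vaccon [KMV] allowed arbitrary products of elementary matrices, and proposed Zariski density as the test of whether the outputs are general. Their theorem applies to any tuple $G$. It gives density over a Hilbertian field when $m\ge2n\ge3$, provided that certain auxiliary varieties are irreducible.

Related work in commutative algebra concerns transitivity on generating tuples. Murthy [Mur] treated ideals generated by variables. Guyot [Gu1, Gu2] treated two-generated ideals, and modules over elementary divisor rings and certain Prüfer rings. For zero-dimensional ideals, a different sampler based on generic matrices appears in [KPIZP]. We know of no work that compares the orbit of $G$ with its closure.

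In this paper we make that comparison. Density is governed by the dimension of the ideal, and it persists at a length where transitivity fails. We determine the exact length at which it stops.

## 2. Problems and main results

### 2.1. A problem concerning limits of outputs

Let $R=K[x_1,\dots,x_r]$ and $G\in R^n$. Suppose that $I=\langle G\rangle$ is nonzero and proper, and put $d=\dim R/I$. For $m\ge n$, let $\mathbb E(m)$ be the group generated by the elementary matrices of size $m$: row permutations, row scalings by $K^\times$, and row additions over $R$. Put
$$\mathcal F=\{F\in R^m\mid\langle F\rangle=I\},\qquad \mathcal F_0=\mathbb E(m)\cdot(g_1,\dots,g_n,0,\dots,0)^T .$$
Thus $\mathcal F_0$ is the set of outputs of [KMV, Algorithm 2].

The systems of degree at most $D$ form a subset $\mathcal F_{\le D}$ of the affine space $R^m_{\le D}$, with the relative Zariski topology. We give $\mathcal F$ the topology of the union: a subset is closed if it meets each $\mathcal F_{\le D}$ in a closed set.

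**Problem 2.1.** For which $(n,d,m)$ is $\mathcal F_0$ dense in $\mathcal F$ for every $G$? Can it be dense without being equal to $\mathcal F$?

### 2.2. Main results

**Theorem 2.2.** Let $K$ be an infinite perfect field. Suppose that $m>n$ and $m\ge d+\max(n,3)$. Then every $F\in\mathcal F$ lies in the closure of $\mathcal F_0\cap\mathcal F_{\le D}$ for some $D$. In particular, $\mathcal F_0$ is dense in $\mathcal F$.

**Theorem 2.3.** Let $K$ have characteristic zero, and let $3\le n\le m<n+d$. Suppose that $K$ has infinite transcendence degree over $\mathbb Q$, or that $d>2(m-n)$. Then there is a regular sequence $G$ of length $n$ in $n+d$ variables for which $\mathcal F_0$ is not dense in $\mathcal F$.

**Theorem 2.4.** Let $n\ge3$, $d\ge1$ and $m=n+d$. Let $K$ be a subfield of $\mathbb R$, or an extension of $\mathbb Q$ of infinite transcendence degree. Then there is a regular sequence $G$ of length $n$ in $n+d$ variables for which $\mathcal F_0$ is a proper dense subset of $\mathcal F$.

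The first two theorems give the threshold.

**Corollary 2.5.** Let $K=\mathbb C$, $m\ge n\ge3$ and $d\ge1$. The outputs are dense for every $n$-tuple generating a $d$-dimensional ideal if and only if $m\ge n+d$.

Section 3 reduces the study of orbits to $I/I^2$. Section 4 constructs families of bounded degree in which the outputs are dense, and proves Theorem 2.2. Section 5 constructs the obstruction and proves Theorems 2.3 and 2.4.

**Remark 2.6.** Over $\mathbb Q$, the example in Theorem 2.3 is the Gröbner basis
$$G=\Big(1-\sum_{i=0}^{m-n}x_iy_i,\ z_1,\dots,z_{n-1}\Big).$$
For $m\ge2n$, the conclusion of [KMV, Theorem 2.3] fails for this $G$ and all large $D$. Hence the heuristic there cannot simply be dropped. Over number fields we leave the range $m-n<d\le2(m-n)$ open.

**Remark 2.7.** One could instead give $\mathcal F$ the topology induced from the union $R^m=\bigcup_D R^m_{\le D}$, which may be coarser. Theorems 2.2 and 2.4 hold for that topology too. Theorem 2.3 and Corollary 2.5 are asserted for the topology of §2.1.

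## Notation and convention

- Vectors are columns. A vector is *unimodular* if its entries generate the unit ideal. Identity matrices are written $1$.
- $\mathrm{EL}_l(B)$ is the group generated by row additions over a ring $B$, and $u\sim_Bu'$ means $u'\in\mathrm{EL}_l(B)u$. Such matrices lift along ring surjections. A matrix in $\mathrm{SL}_2(B)$ with a unit entry lies in $\mathrm{EL}_2(B)$.
- We write $R=R_0[t]$ with $t=x_r$. *Monic* means that the leading coefficient in $t$ lies in $K^\times$. The field $K$ is always infinite, so a substitution $x_i\mapsto x_i+c_it$ $(i<r)$ makes any finitely many nonzero polynomials monic.
- We put $k=m-n$ and, for $v=(v_0,\dots,v_k)$,
$$\Phi(v)=(g_1,\dots,g_{n-1},\,g_nv_0,\dots,g_nv_k).$$

We use four known facts.

**(F1)** [Sus] For $m\ge3$ we have $\mathbb E(m)=\mathrm{GL}_m(R)$. Hence $\mathcal F_0=\mathrm{GL}_m(R)\Phi(\mathbf e_1)$.

**(F2)** [Bas] Let $B$ be Noetherian of dimension at most $d$. If $l\ge d+1$, every unimodular vector of length $l$ over a quotient of $B$ lifts to a unimodular vector over $B$. If $l\ge d+2$, every unimodular $v\in B^l$ satisfies $v\sim_B\mathbf e_1$.

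**(F3)** [Rao] For any commutative ring $B$, a unimodular vector over $B[t]$ of length at least $3$ with a monic entry is equivalent to $\mathbf e_1$ under $\sim_{B[t]}$.

**(F4)** [Kap, Theorem 124] If none of finitely many primes contains $\langle u\rangle+\mathfrak c$, then some element of the coset $u+\mathfrak c$ lies in none of them.

## 3. Algebraic aspects of $\mathcal F$ and $\mathcal F_0$

### 3.1. Systems that agree modulo $I^2$

We adapt the localization and patching by which Mohan Kumar [MK] and Mandal [Man] lift generators of $I/I^2$. The first lemma is Quillen's [Qui].

**Lemma 3.1.** Let $S$ be a domain, and let $a,s\in S$ be nonzero with $a+s=1$. Let $\Delta\in\mathrm{GL}_m(S_{as}[w])$ satisfy $\Delta(0)=1$. Then $\Delta(1)=\delta_s\delta_a$, where $\delta_s\in\mathrm{GL}_m(S_s)$, $\delta_a\in\mathrm{GL}_m(S_a)$ and $\delta_a\equiv1\bmod s$. Both factors fix every vector of $S_{as}^m$ fixed by $\Delta$.

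*Proof.* For large $N$, the matrices $\Delta(s^Nw)^{\pm1}$ have entries in $S_a[w]$ and are $\equiv1\bmod s$. Likewise $(\Delta(y+a^Nw)\Delta(y)^{-1})^{\pm1}$ have entries in $S_s[y,w]$. Write $1=s^Nb+a^Nc$, and take $\delta_a=\Delta(s^Nb)$ and $\delta_s=\Delta(1)\delta_a^{-1}$. ∎

In the next two statements, $I$ and $\mathfrak a$ are arbitrary ideals of $R$, and $\mathfrak b=\mathfrak aI$.

**Lemma 3.2.** Let $J\subsetneq R_0$ be an ideal with $\dim R_0/J\le m-3$, and put $R'=(1+J)^{-1}R$. Let $F,F'\in R^m$ both generate $I$, with $F\equiv F'\bmod\mathfrak bI$. Suppose that each has a monic entry and that $\mathfrak b$ contains a monic polynomial. Then $F'=\epsilon F$ for some $\epsilon\in\mathrm{EL}_m(R')$ with $\epsilon\equiv1\bmod\mathfrak b$.

*Proof. General position.* Put $Y=V(JR)\setminus V(\mathfrak b)$, so that $\dim Y\le m-2$. We modify the $2m$ entries one at a time, treating a given monic entry of each tuple last within that tuple.

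Let $u$ be the current entry, and let $\mathfrak v$ be the ideal of the other entries of its tuple. No prime in $Y$ contains $\langle u\rangle+\mathfrak b\mathfrak v$. By (F4), after adding an element of $\mathfrak b\mathfrak v$, the entry $u$ vanishes at no generic point of any subset of $Y$ cut out by some of the earlier entries. The ideal $\mathfrak b\mathfrak v$ contains monic polynomials of arbitrarily large degree. Adding a general constant multiple of one makes $u$ monic as well.

These row operations are $\equiv1\bmod\mathfrak b$, so they preserve the congruence modulo $\mathfrak bI$. Afterwards all $2m$ entries are monic, any $m-2$ of them have finitely many common zeros on $Y$, and any $m-1$ have none.

A maximal ideal of $R'$ containing a monic polynomial contracts to a maximal ideal of $(1+J)^{-1}R_0$, so it contains $J$. It follows that every mixed tuple $(f'_1,\dots,f'_i,f_{i+1},\dots,f_m)$ generates $IR'$. Indeed, Nakayama's lemma applies at maximal ideals containing $\mathfrak b$, and at the others some entry is a unit.

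*Changing one entry.* It remains to connect two mixed tuples that differ in one entry, say $(u_1,u_2,\dots,u_m)$ and $(u_1',u_2,\dots,u_m)$. Work over $R'$ and put $\mathfrak u=\langle u_3,\dots,u_m\rangle$. Since $\mathfrak bI=\mathfrak au_1^2+\mathfrak bu_2+\mathfrak b\mathfrak u$, we have
$$u_1'\equiv cu_1\pmod{\mathfrak bu_2+\mathfrak b\mathfrak u},\qquad c=1+bu_1,\quad b\in\mathfrak a .$$
This remains true if $b$ is changed by an element of $\mathfrak au_2$.

Only finitely many maximal ideals contain $\mathfrak u$ but not $\mathfrak b$. If one of them contains $c$, it does not contain $u_1$. Nor does it contain $u_2$, since it would then contain $u_1'$ and hence $I$. So none of them contains $\langle c\rangle+\mathfrak au_1u_2$, and by (F4) we may assume that none contains $c$. As $c\equiv1\bmod\mathfrak b$, it is then a unit of $R'/\mathfrak b\mathfrak u$.

Over this quotient, apply $\mathrm{diag}(c,c^{-1})$ to $(u_1,u_2)$, and add $c^{-2}bu_2$ times the first entry to the second. The result is $(cu_1,u_2)$. Adding an element of $\mathfrak bu_2$ to the first entry gives $(u_1',u_2)$. These matrices lie in $\mathrm{EL}_2$ and are $\equiv1\bmod\mathfrak b$. Lift their product to $\mathrm{EL}_2(R')$. The remaining error lies in $\mathfrak b\mathfrak u$, and we remove it using $u_3,\dots,u_m$. ∎

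**Proposition 3.3.** Suppose that $\mathfrak b\ne R$ and $\dim R/\mathfrak b\le m-3$. If $F,F'\in R^m$ both generate $I$ and $F\equiv F'\bmod\mathfrak bI$, then $F'=\sigma F$ for some $\sigma\in\mathrm{GL}_m(R)$ with $\sigma\equiv1\bmod\mathfrak b$.

*Proof.* We use induction on $r$. The case $\mathfrak b=0$, which includes $r=0$, is trivial. Assume $\mathfrak b\neq0$.

*(a) Suppose first that $F\equiv F'\bmod t\mathfrak bI$.* After a substitution fixing $t$, the hypotheses on monic polynomials in Lemma 3.2 hold. Put $J=\mathfrak b\cap R_0$, so that $\dim R_0/J=\dim R/\mathfrak b$. The lemma, applied to $t\mathfrak b$, gives $s\in J$, $a=1-s$ and $\epsilon\in\mathrm{GL}_m(R_a)$ with $\epsilon F=F'$ and $\epsilon\equiv1\bmod t\mathfrak b$. If $s=0$ we are done.

Otherwise $F$ and $F'$ are unimodular over $R_s$, and they agree at $t=0$. By (F3), $F=\alpha F(0)$ and $F'=\alpha'F(0)$, where $\alpha,\alpha'\in\mathrm{GL}_m(R_s)$ equal $1$ at $t=0$. The matrix $\gamma(t)=\alpha'^{-1}\epsilon\alpha$ fixes $F(0)$, and $\gamma(0)=1$. Hence $\Delta(w)=\alpha\,\gamma(wt)\,\alpha^{-1}$ fixes $F$. Lemma 3.1 gives $\alpha\alpha'^{-1}\epsilon=\delta_s\delta_a$, and
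$$\sigma=\epsilon\delta_a^{-1}=\alpha'\alpha^{-1}\delta_s\in\mathrm{GL}_m(R_a)\cap\mathrm{GL}_m(R_s)=\mathrm{GL}_m(R)$$
has the required properties.

*(b) The general case.* Arrange the hypotheses on monic polynomials again. Translate $t$ by a constant so that it is a nonzerodivisor modulo $\mathfrak bI$. Put $J=\mathfrak b\cap R_0$ and take $\epsilon$ from Lemma 3.2.

Elements of $1+J$ are units modulo any ideal containing a power of $J$. So there is $\epsilon_1\in\mathrm{EL}_m(R)$ congruent to $\epsilon$ modulo $J^2$, and over $R$ we have $\epsilon_1\equiv1\bmod\mathfrak b$ and $\epsilon_1F\equiv F'\bmod J^2I$. Replace $F$ by $\epsilon_1F$.

Let $I_0\supseteq J$ be the image of $I$ under $t\mapsto0$. The tuples $F(0),F'(0)$ generate $I_0$ and agree modulo $(JI_0)I_0$, and $J^2\subseteq JI_0\subseteq J$. By induction, $F'(0)=\sigma_0F(0)$ with $\sigma_0\in\mathrm{GL}_m(R_0)$ and $\sigma_0\equiv1\bmod J$. The entries of $\sigma_0F-F'$ lie in $\mathfrak bI\cap tR=t\mathfrak bI$. Now apply (a). ∎

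We return to $I=\langle G\rangle$. For tuples with entries in $I$, write $F\approx F'$ if $F'\equiv\sigma F\bmod I^2$ for some $\sigma\in\mathrm{GL}_m(R)$. Note that $v\sim_{R/I}v'$ implies $\Phi(v)\approx\Phi(v')$. Taking $\mathfrak a=R$ above gives the following.

**Corollary 3.4.** If $m\ge d+3$ and $F,F'\in\mathcal F$ satisfy $F\approx F'$, then $F'\in\mathrm{GL}_m(R)F$.

### 3.2. From systems to unimodular vectors and back

**Lemma 3.5.** Let $B$ be Noetherian of dimension at most $d$, and let $M$ be a $B$-module generated by $g_1,\dots,g_n$. If $m\ge n+d$ and $F\in M^m$ generates $M$, then $F\sim_B\Phi(v)$ for a unimodular $v\in B^{k+1}$.

*Proof.* Put $M'=\langle g_2,\dots,g_n\rangle$ and write $f_i\equiv a_ig_1\bmod M'$. The vector $(a_i)$ is unimodular modulo $\mathrm{Ann}(M/M')$, so by (F2) we may take it unimodular. This settles $n=1$.

For $n\ge2$, (F2) lets us assume $f_1\equiv g_1\bmod M'$. Apply induction to $M/Bf_1$, which is generated by $g_2,\dots,g_n$, and then subtract multiples of $f_1$. We reach $(f_1,g_2,\dots,g_{n-1},g_nv)$ with $v$ unimodular. The last $m-1$ entries generate $M'$, so we can replace $f_1$ by $g_1$. ∎

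We need the opposite passage with parameters.

**Lemma 3.6.** Suppose that $n\ge3$ and $g_1$ is monic, and put $J=I\cap R_0$. Let $\Lambda$ be a domain containing $K$, and put $S=\Lambda\otimes_KR$. If $v\in S^{k+1}$ is unimodular modulo $\langle g_1\rangle+JS$, then some $\mathbf F\in S^m$ generates $IS$ and satisfies $\mathbf F\equiv\Phi(v)\bmod I^2S$.

*Proof.* The module $S/\langle g_1,v\rangle$ is finite over $\Lambda\otimes R_0$ and vanishes modulo $J$. So it is killed by some $a=1-s$ with $s\in J(\Lambda\otimes R_0)$. Then $\Phi(v)$ generates $IS_a$. If $s=0$ we are done.

Otherwise $\Phi(v)$ is unimodular over $S_{as}$, and by (F3) a product of row additions carries it to $\mathbf e_1$. Multiply their off-diagonal entries by $w$ and apply Lemma 3.1. The vector $\mathbf F=\delta_a\Phi(v)=\delta_s^{-1}\mathbf e_1$ lies in $S^m$. It generates $IS_a$ over $S_a$ and $IS_s=S_s$ over $S_s$, so it generates $IS$. The congruence holds because $\delta_a\equiv1\bmod s$ and $a$ is a unit modulo $I^2S$. ∎

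## 4. Density of the outputs

### 4.1. Unimodular pairs on a curve

Call a pair *special* if it has the form $(h^j,\,1+hb)$ with $j\ge1$. Such a pair is unimodular over any ring. In particular, a special pair on a subvariety extends to a unimodular pair on the ambient affine space.

The degree of $h^j$ grows with $j$. On a curve, however, we can reduce $h^j$ modulo $1+hb$, and the remainders have bounded degree. We shall arrange that they are Zariski dense in the unit group of the quotient.

**Proposition 4.1.** Let $K$ be infinite and perfect. Let $C$ be a finitely generated $K$-algebra of dimension at most $1$, and let $(a,f)\in C^2$ be unimodular. There are a principal open subset $T$ of an affine space over $K$ and a unimodular pair $\xi$ over $K[T]\otimes C$ such that:

1. $\xi_{\tau_0}\sim_C(a,f)$ for some $\tau_0\in T(K)$;
2. for a Zariski dense set of $\tau\in T(K)$, the pair $\xi_\tau$ is equivalent under $\sim_C$ to a special pair.

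*Proof. Step 1: reductions.* Unimodular pairs $u,u'$ that agree modulo nilpotents are equivalent. Indeed, write $u=\sigma\mathbf e_1$ with $\sigma\in\mathrm{SL}_2(C)$. Then $\sigma^{-1}u'=\rho\mathbf e_1$ for a lower triangular $\rho\in\mathrm{SL}_2(C)$ congruent to $1$ modulo nilpotents. The matrix $\sigma\rho\sigma^{-1}$ has unit diagonal entries and carries $u$ to $u'$.

Since special pairs lift to special pairs, we may assume that $C$ is reduced. On a factor of $C$ that is a field we take $\xi=(1,1)$. So we may also assume that $C$ has pure dimension $1$. Let $\Gamma$ be the smooth projective model of its normalization, possibly disconnected. Let $\infty$ be the reduced divisor at infinity.

*Step 2: a linear family.* Adding a general constant multiple of $f$ makes $a$ a nonzerodivisor. Let $h$ be a general linear combination of $1$ and a set of generators of $C$. Then $\langle a,h\rangle=C$, and $h$ is nonconstant on each geometric component of $\Gamma$. Add a multiple of $a$ to $f$ so that $f\equiv1\bmod h$. Now $\langle f,ah\rangle=C$. After adding a general constant multiple of $ah$, the function $f$ vanishes at no singular point.

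Let $\mathfrak c$ be the conductor of the normalization. Let $\mathfrak d$ be the divisor on $\Gamma\setminus\infty$ defined by $ah\mathfrak c$. Then $f$ has no zero on $\mathfrak d$. Put
$$Q=H^0(\Gamma,\mathcal O(\ell\infty-\mathfrak d))\subseteq ahC .$$
Take $\ell$ so large that $f$ is a section of $\mathcal O(\ell\infty)$, that $\mathcal O(\ell\infty-\mathfrak d)$ is globally generated, and that $Q$ surjects onto the sections of $\mathcal O(\ell\infty)|_{2\infty}$. For every $q\in Q$,
$$(a,f+q)\sim_C(a,f),\qquad f+q\equiv1\bmod h. \tag{4.1}$$

*Step 3: multiplicative independence.* In this step we work over $\bar K$ and regard $f+q$ as a section of $\mathcal O(\ell\infty)$. Let $L$ be an algebraic closure of $\bar K(Q)$. For the generic $q$, let $P_1,\dots,P_\nu\in\Gamma(L)$ be the zeros of $f+q$, listed with multiplicity. They avoid $\infty$ and $\mathfrak d$. We claim that they are distinct, and that $h(P_1),\dots,h(P_\nu)\in L^\times$ are multiplicatively independent.

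For a component $\gamma$ of $\Gamma$, consider the incidence scheme
$$\mathcal Z_\gamma=\{(P,q)\in\gamma\times Q\mid (f+q)(P)=0\}.$$
It is a bundle of affine hyperplanes over $\gamma\setminus\mathfrak d$. Hence it is smooth and irreducible of dimension $\dim Q$.

Let $p\in\gamma$ be a pole of $h$, and let $Q_p$ be the fibre over $p$. By the choice of $\ell$, for general $q\in Q_p$ the section $f+q$ has a simple zero at $p$ and no other zero on $\infty$. So $\mathcal Z_\gamma\to Q$ is étale at such a point $(p,q)$, and therefore generically étale. This shows that the $P_i$ are distinct.

Fix $i$, and let $\gamma$ contain $P_i$. The point $(P_i,q)$ embeds the function field of $\mathcal Z_\gamma$ in $L$. Extend to $L$ the valuation of the divisor $\{p\}\times Q_p$. Under it, $\sum_jP_j$ specializes to the divisor of zeros of $f+q$ for the generic $q\in Q_p$, and $P_i$ specializes to $p$. Every other $P_j$ therefore specializes to a point outside $\infty\cup\mathfrak d$, where $h$ is a unit. Thus $h(P_i)$ has negative valuation, and $h(P_j)$ has valuation zero for $j\ne i$. As $i$ was arbitrary, the claim follows.

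*Step 4: a family of tori.* Choose a nonempty principal open $U\subseteq Q$, defined over $K$, such that
$$\mathcal D=(K[U]\otimes C)/\langle f+q\rangle$$
is free over $K[U]$ with a basis $w_1,\dots,w_\nu\in C$. Let $T\subseteq U\times\mathbb A^\nu$ be the set of $(q,y)$ at which $\sum y_lw_l$ has nonzero norm. Put
$$\xi=\Big(\sum_l y_lw_l,\ f+q\Big).$$
This pair is unimodular over $K[T]\otimes C$.

The elements $a$ and $h^j$ are units of $\mathcal D$, so each defines a section $U\to T$. By (4.1), any $K$-point on the section of $a$ satisfies (1). At every $K$-point on the section of $h^j$, the pair $\xi$ is equivalent to the special pair $(h^j,f+q)$.

Suppose that a polynomial $\Psi(q,y)$ vanishes at all these last points, for all $j\ge1$. Since $K$ is infinite, it vanishes identically on each section. Take $q$ generic, and use the linear coordinates $\eta_i=\sum_ly_lw_l(P_i)$ over $L$. Then $\Psi$ vanishes at $\eta=(h(P_1)^j,\dots,h(P_\nu)^j)$ for every $j\ge1$. By Step 3, distinct monomials take distinct nonzero values at $(h(P_1),\dots,h(P_\nu))$. A Vandermonde determinant now gives $\Psi=0$, which proves (2). ∎

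### 4.2. Proof of Theorem 2.2

We may assume that $g_1$ is nonzero and monic. Let $F\in\mathcal F$. Lemma 3.5, applied to $I/I^2$, gives $F\approx\Phi(v)$ with $v\in R^{k+1}$ unimodular modulo $I$. If $k>d$, then $v\sim_{R/I}\mathbf e_1$ by (F2), and $F\in\mathcal F_0$ by Corollary 3.4.

There remains the threshold case $k=d$, in which $d\ge1$ and $n\ge3$. Put $J=I\cap R_0$ and $B=R/(\langle g_1\rangle+JR)$. This ring has dimension $d$ and surjects onto $R/I$. By (F2) we may take $v$ unimodular over $B$. By (F4), row additions to $v_d,\dots,v_2$ in turn ensure that
$$C=B/\langle v_2,\dots,v_d\rangle$$
has dimension at most $1$.

Apply Proposition 4.1 to $(v_0,v_1)\in C^2$. Lift $\xi$ to $K[T]\otimes R$, and put $\mathbf v=(\xi,v_2,\dots,v_d)$. Lemma 3.6 gives a tuple $\mathbf F$ over $K[T]\otimes R$ whose specializations satisfy
$$\mathbf F_\tau\in\mathcal F,\qquad\mathbf F_\tau\equiv\Phi(\mathbf v_\tau)\bmod I^2\qquad(\tau\in T(K)).$$

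An equivalence of pairs over $C$ yields an equivalence over $B$ once $v_2,\dots,v_d$ are appended. Hence $\mathbf F_{\tau_0}\approx F$. By Corollary 3.4, $F=\sigma\mathbf F_{\tau_0}$ for some $\sigma\in\mathrm{GL}_m(R)$.

In the same way, for a dense set of $\tau$ we have $\mathbf F_\tau\approx\Phi(v')$, where $v'=(h^j,1+hb,v_2,\dots,v_d)$ with $h,b\in R$. The first two entries of $v'$ are unimodular over $R$, so $v'$ is the first column of a matrix in $\mathrm{SL}_{d+1}(R)$. Thus $\Phi(v')\in\mathcal F_0$, and Corollary 3.4 gives $\sigma\mathbf F_\tau\in\mathcal F_0$.

Finally, $\tau\mapsto\sigma\mathbf F_\tau$ is a morphism from $T$ to some $R^m_{\le D}$. It sends $\tau_0$ to $F$ and a dense set into $\mathcal F_0$. ∎

## 5. Geometric obstructions to density

Throughout this section $K$ has characteristic zero. In §§5.1 and 5.2 we assume $k\ge1$.

Let $\mathrm{St}$ be the variety of $m\times n$ matrices of rank $n$. For a regular sequence $G$, each $F\in\mathcal F$ determines a map $V(I)\to\mathrm{St}$. The first nonzero reduced cohomology of $\mathrm{St}$ lies in degree $2k+1$, and an affine variety of dimension $d\le2k$ has no cohomology there. Following Nori [Nor], we detect the class anyway by letting the coefficients of the equations vary.

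### 5.1. A logarithmic cohomology class

A *log pair* is a smooth $\mathbb Q$-variety $\bar Y$, not necessarily proper, with an open subset $Y$ whose complement is a simple normal crossing divisor. A morphism of log pairs is a morphism that respects the open subsets. Put
$$\mathcal H(\bar Y)=H^k\big(\bar Y,\Omega^{k+1}_{\bar Y/\mathbb Q}(\log)\big),$$
with logarithmic poles along $\bar Y\setminus Y$. We use two known results, which descend from $\mathbb C$ by flat base change.

- If $\bar Y$ is projective, then $H^q(\bar Y,\Omega^p(\log))=\mathrm{Gr}_F^pH^{p+q}_{\rm dR}(Y)$ [Del].
- If a proper morphism $\mu$ of log pairs is an isomorphism over $Y$, and the open subset of its source is $\mu^{-1}(Y)$, then $R\mu_*\Omega^p(\log)=\Omega^p(\log)$ [MP, Theorem 31.1(i)].

Let $X=\{\sum_{i=0}^kx_iy_i=1\}$, and let $\bar X\subset\mathbb P^{2k+2}$ be its closure. Define $\iota:X\to\mathrm{St}$ by $\iota(x,y)=\mathrm{diag}(1_{n-1},x)$, where $x$ is a column.

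The variety $X$ is an affine bundle over $\mathbb A^{k+1}\setminus0$. Its reduced cohomology is therefore one-dimensional, of degree $2k+1$ and Hodge type $(k+1,k+1)$. Up to homotopy, $\iota$ is the inclusion of the bottom sphere of the complex Stiefel manifold, so it is an isomorphism on $H^{2k+1}$. Fix a projective log pair $\overline{\mathrm{St}}\supset\mathrm{St}$ and a generator $\theta$ of $\mathcal H(\overline{\mathrm{St}})$.

Given $\phi:Y\to\mathrm{St}$, blow up $\bar Y$ outside $Y$ until $\phi$ extends, and pull back $\theta$. By the second result, this defines a class $[\phi]\in\mathcal H(\bar Y)$. Passing to common resolutions shows that it is well defined and compatible with morphisms of log pairs.

The class is unchanged by a homotopy $Y\times\mathbb A^1\to\mathrm{St}$. Indeed, $\Omega^1_{\mathbb P^1}(\log\infty)=\mathcal O(-1)$ has no cohomology, so $\mathcal H(\bar Y\times\mathbb P^1)=\mathcal H(\bar Y)$.

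Fix $0\le c\le k+1$ and put $e=2k+1-c$. Let $V$ be the affine space over $\mathbb Q$ of $c$-tuples of forms of degree $N$ on $\mathbb P^{2k+2}$. For an affine variety $T$ smooth over $V$, let $\bar Z_T\subseteq\bar X\times T$ be the zero scheme of the universal tuple. It is smooth over $\bar X$, so it is a log pair with open subset $Z_T=\bar Z_T\cap(X\times T)$.

The next lemma is a logarithmic form of Nori's vanishing theorem, and the proof follows [Nor, Par]. Related statements for open varieties appear in [AS, Bou].

**Lemma 5.1.** For large $N$ and every such $T$, the map $\mathcal O(T)\to\mathcal H(\bar Z_T)$, $\lambda\mapsto\lambda[\iota]$, is injective. It is bijective if $e>k$.

*Proof.* The Künneth formula and the Hodge numbers of $X$ give $\mathcal H(\bar X\times T)=\mathcal O(T)[\iota]$, a free module of rank one. This settles $c=0$. For $c\ge1$, let $\mathcal K$ be the kernel of the surjection
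$$\Omega^{k+1}_{\bar X\times T}(\log)\to\Omega^{k+1}_{\bar Z_T}(\log).$$
Since $e\ge k$, it suffices to prove $H^q(\mathcal K)=0$ for $q\le e$.

Put $E=\mathcal O(N)^c$ and $M=\ker(V\otimes\mathcal O\to E)$. The smooth maps
$$\bar X\times T\to\bar X\times V\to\mathrm{Tot}(E|_{\bar X})\to\bar X$$
filter $\Omega^1_{\bar X\times T}(\log)$, with quotients $\Omega^1_{\bar X}(\log)$, $E^\vee$, $M^\vee$ and $\Omega^1_{T/V}$. Now $\bar Z_T$ is the preimage of the zero section of $E$. So $\Omega^1_{\bar Z_T}(\log)$ has a compatible filtration, in which $E^\vee$ is replaced by $0$ and the other quotients by their restrictions.

Taking exterior powers, we see that $\mathcal K$ is filtered by sheaves $\mathcal A\otimes\bigwedge^jE^\vee$ with $j\ge1$, and sheaves $\mathcal A\otimes\mathcal I_{\bar Z_T}$. Here
$$\mathcal A=\Omega^a_{\bar X}(\log)\otimes\textstyle\bigwedge^bM^\vee\otimes\Omega^i_{T/V},\qquad a+b+i\le k+1 .$$
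We claim that, for large $N$,
$$H^q\big(\mathcal A\otimes\textstyle\bigwedge^jE^\vee\big)=0\qquad(j\ge1,\ q\le2k). \tag{5.1}$$
Since $T$ is affine, Serre duality on $\bar X$ reduces this to the vanishing of the higher cohomology of $\mathcal G_a\otimes\bigwedge^bM\otimes\mathcal O(jN)$, where $\mathcal G_a=\omega_{\bar X}\otimes\Omega^a_{\bar X}(\log)^\vee$.

Choose $\rho$ so that all $\mathcal G_a$ are $\rho$-regular on $\mathbb P^{2k+2}$. The defining sequence of $M$ shows that it is $1$-regular for every $N\ge1$. On projective space, regularity is subadditive under tensor product with a vector bundle [Laz, Proposition 1.8.9]. As $\bigwedge^bM$ is a summand of $M^{\otimes b}$, the sheaf $\mathcal G_a\otimes\bigwedge^bM$ is $(\rho+b)$-regular. So (5.1) holds once $N\ge\max(1,\rho+k+1)$.

The ideal $\mathcal I_{\bar Z_T}$ has a Koszul resolution by the $\bigwedge^jE^\vee$ with $1\le j\le c$. Hence (5.1) gives $H^q(\mathcal A\otimes\mathcal I_{\bar Z_T})=0$ for $q+c-1\le2k$, that is, for $q\le e$. The other pieces of $\mathcal K$ are covered by (5.1), since $e\le2k$. ∎

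### 5.2. A closed condition satisfied by all outputs

Fix such an $N$. Suppose that we are given a point of $V(K)$ whose coordinates are algebraically independent over $\mathbb Q$. This is no restriction when $c=0$. Let $Z\subseteq X_K$ be the corresponding variety. By Bertini's theorem it is smooth and geometrically integral of dimension $e$.

**Proposition 5.2.** Let $G$ be a regular sequence with $n\ge2$, and let $\pi:Z\to\operatorname{Spec}R/I$ be a $K$-morphism. Let $w\in R^{k+1}$ satisfy $\langle g_1,w\rangle=R$ and $w\circ\pi\sim_{K[Z]}x$. Then $\Phi(w)\in\mathcal F\setminus\mathcal F_0$. If $e>k$, then $\Phi(w)$ is not in the closure of $\mathcal F_0$.

*Proof.* Since $\langle g_1,w\rangle=R$, we have $\Phi(w)\in\mathcal F$. For the other assertions we may replace $K$ by $\bar K$.

Let $\Lambda$ be a smooth $K$-algebra. By generic smoothness and spreading out, $\Lambda$ is the directed union of its subalgebras $\mathcal O(T)$ that are smooth of finite type over $\mathbb Q[V]$. Any morphism $\phi:Z_\Lambda\to\mathrm{St}$ descends to some $Z_T$. It therefore has a class $[\phi]\in\varinjlim\mathcal H(\bar Z_T)$, which is homotopy invariant and functorial in $\Lambda$.

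For $\Lambda=K$, Lemma 5.1 gives $[\iota]\ne0$. A constant map has class zero, since it factors through an affine $T$ and $k\ge1$.

For an $m$-tuple $F$ with entries in $I$, write $F=A_FG$. As $G$ is a regular sequence, $A_F$ is unique modulo $I$, and its residue depends linearly on $F$. Put $\phi_F=A_F\circ\pi$. If $F\in\mathcal F$, then $\phi_F$ maps $Z$ to $\mathrm{St}$.

If $F\in\mathcal F_0$, we can choose $A_F$ of rank $n$ on all of $\mathbb A^r$. Then $\phi_F$ is homotopic to a constant, and $[\phi_F]=0$. On the other hand, $\phi_{\Phi(w)}=\mathrm{diag}(1_{n-1},w\circ\pi)$ is homotopic to $\iota$, because row additions are homotopic to the identity. Thus $\Phi(w)\notin\mathcal F_0$.

Now let $e>k$. By Lemma 5.1, $[\phi]=\lambda(\phi)[\iota]$ for a unique $\lambda(\phi)\in\Lambda$, and $\lambda$ commutes with specialization. Fix $D$, and let $W\subseteq(I\cap R_{\le D})^m$ be the constructible set of those $F$ for which $\phi_F$ has rank $n$ everywhere. The function $F\mapsto\lambda(\phi_F)$ is regular on every smooth affine variety mapping into $W$. Stratifying $W$ shows that its zero set $W_0$ is constructible.

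If $F\in W$ lies in the closure of $W_0$, there is a smooth connected affine curve that maps into $W$, passes through $F$, and maps generically into $W_0$. The function vanishes on this curve, so $F\in W_0$.

Hence $\{F\in\mathcal F\mid\lambda(\phi_F)=0\}$ is closed. It contains $\mathcal F_0$, while $\lambda(\phi_{\Phi(w)})=1$. ∎

The variety $Z$ may need many equations. A projection lets us use any $n\ge3$.

**Lemma 5.3.** If $e\le k+1$, $d\ge e$ and $n\ge3$, then there are $G,\pi,w$ as in Proposition 5.2 with $r=n+d$.

*Proof.* A general linear projection $\pi:Z\to\mathbb A^{e+2}$ is finite. The pairs of distinct points that it identifies form a set of dimension at most $2e-(e+2)=e-2$. The tangent directions that it kills form a set of dimension at most $e-3$. So $\pi$ is a closed immersion over the complement of a closed set of dimension at most $e-2$.

Let $P=K[\mathbb A^{e+2}]$, and let $B'=P/\mathfrak p$ be its image in $B=K[Z]$. The conductor $\mathfrak c$ of $B'\subseteq B$ satisfies $\dim B/\mathfrak c\le e-2\le k-1$. By (F2), $x\sim_Bx'$ for some $x'\equiv\mathbf e_1\bmod\mathfrak c$. The entries of $x'$ lie in $B'$, and $x'$ is unimodular over $B'$ by lying over.

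Lift $x'$ to $w\in P^{k+1}$. Since $\mathfrak p+\langle w\rangle=P$, there is a nonzero $g_1\in\mathfrak p$ with $g_1\equiv1\bmod\langle w\rangle$. Since $\mathfrak p$ has height $2$, there is $g_2\in\mathfrak p$ coprime to $g_1$. Obtain $R$ from $P$ by adjoining $z_1,\dots,z_{n-2}$ and $d-e$ further variables. Take $G=(g_1,g_2,z_1,\dots,z_{n-2})$, and extend $\pi$ by zero in the new coordinates. ∎

### 5.3. Proofs of Theorems 2.3 and 2.4

*Proof of Theorem 2.3.* Suppose first that $d\ge2k+1$. Take $G$ as in Remark 2.6, with $d-2k-1$ further variables, and take $w=x$. If $k\ge1$, apply Proposition 5.2 with $c=0$. If $k=0$, the condition that $\det A_F$ be constant modulo $I$ is closed. It holds on $\mathcal F_0$ and fails for $\Phi(x)$, whose determinant is $x_0$.

Otherwise $k\ge1$ and $K$ has infinite transcendence degree. Take $c=k$, so that $e=k+1\le d$. Apply Lemma 5.3 and Proposition 5.2. ∎

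*Proof of Theorem 2.4.* Density follows from Theorem 2.2. If $K$ has infinite transcendence degree, take $c=k+1$, so that $e=k=d$. Lemma 5.3 and Proposition 5.2 give $\mathcal F_0\ne\mathcal F$.

If $K\subseteq\mathbb R$, take $G=(1-\sum_{i=0}^dx_i^2,\,z_1,\dots,z_{n-1})$. For $F\in\mathcal F$, the matrix $A_F$ defines a continuous map $S^d\to\mathrm{St}(\mathbb R)$. This map is null-homotopic when $F\in\mathcal F_0$. For $F=\Phi(x)$ it is the standard generator of $\pi_d$ of the Stiefel manifold of $n$-frames in $\mathbb R^{n+d}$. That group is $\mathbb Z$ or $\mathbb Z/2$ [Ste, §25], so $\Phi(x)\notin\mathcal F_0$. ∎

**Remark 5.4.** In the last example the homotopy class is stable under small changes of the coefficients. So in each $\mathcal F_{\le D}$ containing it, $\Phi(x)$ has a Euclidean neighbourhood with no output. Already over $\mathbb Q$, a Zariski dense dataset can miss every system that is numerically close to a given one.
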